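# Sharp penalty thresholds for quadratic formulations of the max k-cut problem on dense random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max $k$-cut problem has a quadratic unconstrained binary optimization (QUBO) formulation with $k$ variables per vertex and a reduced formulation (R-QUBO) with $k-1$. In the worst case, the reduction multiplies the required penalty coefficient by about $k$. We show that the comparison is reversed on Erdős–Rényi graphs $G(n,p)$ with fixed $k\ge 3$ and fixed $p\in(0,1)$. When all vertices share one penalty coefficient, its smallest valid value is, with high probability, $(1+o(1))\,np/k$ for the QUBO formulation but only $(1+o(1))\sqrt{3p(1-p)\,n\ln n/k}$ for the R-QUBO formulation. At a fixed fraction $\theta\in(0,1)$ of the latter threshold, every optimal R-QUBO solution violates $n^{1-\theta^2+o(1)}$ assignment constraints. The R-QUBO results follow from a geometric formula that also gives the thresholds of the domain-wall formulation and of a centered QUBO formulation. The main tool is a Gaussian tail bound for the local fields of an exactly optimal solution.

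**Keywords:** max $k$-cut problem; QUBO formulation; exact penalty; random graphs; local fields

## 1 Introduction

Quantum annealers and many variational quantum algorithms take an unconstrained quadratic function of binary variables as their input. Constraints must therefore be moved into the objective as penalty terms. A coefficient that is too small makes an infeasible point optimal, while one that is too large drowns out the original objective. The number of variables and the size of the penalty are thus two basic measures by which formulations are compared.

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $P:=\{1,\dots,k\}$. The max $k$-cut problem asks for an assignment of the vertices to partitions in $P$ that separates the endpoints of as many edges as possible. Fakhimi et al. (2021) studied two quadratic unconstrained formulations of this problem. We write both with a common penalty coefficient $w\ge0$, and we let $t_v$ be the sum of the variables of vertex $v$.

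$$
\text{(QUBO)}\qquad \max_{x\in\{0,1\}^{n\times k}}\ \sum_{\{u,v\}\in E}\Big(1-\sum_{j=1}^{k}x_{uj}x_{vj}\Big)-w\sum_{v\in V}(t_v-1)^2. \tag{1}
$$

$$
\text{(R-QUBO)}\qquad \max_{x\in\{0,1\}^{n\times (k-1)}}\ \sum_{\{u,v\}\in E}\Big(1-\sum_{j=1}^{k-1}x_{uj}x_{vj}-(1-t_u)(1-t_v)\Big)-w\sum_{v\in V}\binom{t_v}{2}. \tag{2}
$$

They proved that a coefficient of $\lfloor d(v)/k\rfloor$ at each vertex $v$ of degree $d(v)$ suffices in (1), and that $d(v)$ suffices in (2). They also gave instances on which these values cannot be lowered. Saving one variable per vertex therefore appears to cost a factor of about $k$ in the penalty.

We ask whether a typical graph incurs this cost. The *threshold* of a formulation on $G$ is the least $w\ge 0$ for which its optimal value equals the max $k$-cut value. Above the threshold every optimal solution is feasible, and below it none is. We study the threshold on $G(n,p)$, the family that Fakhimi et al. use, with $p=0.9$ and $k=5$, to illustrate the difficulty of the problem.

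**Our contributions.** Fix $k\ge3$ and $p\in(0,1)$. We prove that the following thresholds hold on $G(n,p)$ up to a factor $1+o(1)$, with probability tending to one as $n\to\infty$. The last two formulations are defined in Section 3.1.

| Formulation | Variables per vertex | Threshold |
|---|---|---|
| QUBO | $k$ | $np/k$ |
| R-QUBO | $k-1$ | $\sqrt{3p(1-p)\,n\ln n/k}$ |
| Domain wall | $k-1$ | $\sqrt{3p(1-p)\,n\ln n/k}$ |
| Centered QUBO | $k$ | $\sqrt{(k-2)p(1-p)\,n\ln n}\,/k$ |

The first row is an easy consequence of known bounds (Section 3.2). The other rows follow from our main result, Theorem 1 in Section 4.3. They show that on these graphs the degree bound for the R-QUBO formulation is too large by a factor of order $\sqrt{n/\ln n}$. Theorem 1 also describes what happens at a fixed fraction $\theta\in(0,1)$ of any of these three thresholds. Every optimal solution then has $n^{1-\theta^2+o(1)}$ vertices without a valid assignment, and the optimal value exceeds the max $k$-cut value by $n^{3/2-\theta^2+o(1)}$.

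## 2 Background

The closest work is that of Fakhimi et al. (2021) and its extension to weighted graphs by Harkness et al. (2025). The latter authors show that the degree-based coefficients are best possible over all graphs with nonnegative weights. They note that the R-QUBO coefficient does not decrease with $k$, and they give this as one reason why the formulation is mainly relevant for small $k$. To our knowledge, these bounds are the best available for $G(n,p)$, where they are linear in $n$.

Penalty coefficients have also been studied for other models. Quintero et al. (2021) characterized them for the maximum $k$-colorable subgraph problem. Alessandroni et al. (2023) proved that finding the best coefficient is NP-hard for general linearly constrained binary quadratic problems. Chancellor (2019) introduced the domain-wall encoding, and Zaborniak and Stege (2023) examined how the penalty affects local minima under the one-hot and domain-wall encodings. For a balance constraint on randomly weighted complete graphs, Ramesh et al. (2026) observed numerically that the thresholds of individual instances lie far below the worst-case value.

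Optimal cuts of random graphs are closely related to ground states of spin glasses. Dembo et al. (2017) and Sen (2018) used this relation to estimate optimal values on sparse graphs. A penalty threshold is a finer quantity, since it is decided by the most extreme vertex of an exactly optimal solution. Boettcher et al. (2008) studied the distribution of local fields in spin glass ground states numerically. We are not aware of an earlier proof of the tail bound that we need.

Our proofs borrow several standard ideas. The representation of partitions by the vertices of a regular simplex is that of Frieze and Jerrum (1997). Comparing a system with one that has a few more vertices comes from the cavity method (Mézard et al., 1987; Aizenman et al., 2003). The lower bound also uses the usual change of measure from large deviation theory.

## 3 Penalized Formulations

In Section 3.1, we describe a class of formulations that contains the R-QUBO formulation. In Section 3.2, we collect spectral estimates and settle the QUBO formulation.

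**Notations.** Throughout, $k\ge3$ and $p\in(0,1)$ are fixed, and

$$
\sigma^2:=p(1-p),\qquad R:=\sqrt{2\sigma^2 n\ln n/k}.
$$

An event holds *with high probability* (whp) if its probability tends to one. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $k$, $p$, the encoding, and other parameters declared fixed. They never depend on the graph, the vertex, or the solution. Vector norms are Euclidean, and matrix norms are spectral.

Let $H:=\{a\in\mathbb R^k\mid \mathbf 1^Ta=0\}$. For $j\in P$, define $f_j:=e_j-\mathbf 1/k$, and let $\Delta:=\operatorname{conv}\{f_1,\dots,f_k\}$. For every $a\in H$, we have

$$
\langle f_i,f_j\rangle=\delta_{ij}-\tfrac1k,\qquad \sum_{j\in P} f_j=0,\qquad \langle a,f_j\rangle=a_j,\qquad \sum_{j\in P} a_jf_j=a. \tag{3}
$$

### 3.1 Lattice encodings

**Definition 1** (lattice encoding)**.** A *lattice encoding* consists of a finite set of states $\Omega\supset P$, a map $\phi$ from $\Omega$ to the integer combinations of $f_1,\dots,f_k$, and a penalty $\pi:\Omega\to\{0,1,2,\dots\}$. We require that $\phi(j)=f_j$ for $j\in P$, that $\pi$ vanishes exactly on $P$, and that $\phi(\Omega)\not\subseteq\Delta$. Its *constant* is

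$$
\kappa:=\max_{\alpha\in\Omega\setminus P}\frac{\operatorname{dist}(\phi(\alpha),\Delta)}{\pi(\alpha)}>0 .
$$

A *solution* is a vector $s\in\Omega^V$. Vertex $v$ is *violated* if $s_v\notin P$, and $s$ is *feasible* if no vertex is violated. The formulation associated with the encoding maximizes $(1-1/k)m+F_{G,w}(s)$, where

$$
F_{G,w}(s):=-\sum_{\{u,v\}\in E}\langle\phi(s_u),\phi(s_v)\rangle-w\,\Pi(s),\qquad \Pi(s):=\sum_{v\in V}\pi(s_v).
$$

By (3), the objective value of a feasible solution is its number of cut edges.

We consider three encodings. In each, a state is a binary vector $x$ with sum $t$, and $\phi(x)=\sum_j\lambda_jf_j$ for an integer vector $\lambda$. The state with $\lambda=e_j$ is identified with partition $j$.

- **R-QUBO.** Let $x\in\{0,1\}^{k-1}$, $\lambda=(x_1,\dots,x_{k-1},1-t)$, and $\pi=\binom t2$. This gives formulation (2).
- **Domain wall.** Let $x\in\{0,1\}^{k-1}$ and $\lambda_j=x_{j-1}-x_j$, where $x_0:=1$ and $x_k:=0$. Let $\pi=\sum_{j=2}^{k-1}x_j(1-x_{j-1})$. This is the encoding of Chancellor (2019), with the penalty scaled to count the entries of $\lambda$ that equal $-1$.
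- **Centered QUBO.** Let $x\in\{0,1\}^k$, $\lambda=x$, and $\pi=(t-1)^2$. This gives formulation (1) with the extra term $(t_ut_v-1)/k$ for every edge $\{u,v\}$. The extra term vanishes on feasible solutions.

**Lemma 1.** *The R-QUBO and domain-wall encodings have $\kappa=\sqrt{3/2}$. The centered QUBO encoding has $\kappa=\sqrt{(k-2)/(2k)}$.*

*Proof.* If $\lambda=0$, then $\phi(x)=0\in\Delta$. Otherwise, the set $J:=\{j\mid\lambda_j=1\}$ is nonempty, and $\lambda_j\le0$ outside $J$. Let $z$ be the average of the vectors $f_j$ with $j\in J$. The vector $\phi(x)-z$ attains its largest coordinate at every $j\in J$. Hence, $\langle\phi(x)-z,f_j-z\rangle\le0$ for all $j\in P$, so $z$ is the projection of $\phi(x)$ onto $\Delta$. It follows that

$$
\operatorname{dist}(\phi(x),\Delta)^2=\big\|\lambda-\mathbf 1_J/|J|\big\|^2-(\mathbf 1^T\lambda-1)^2/k .
$$

For infeasible states with $\lambda\neq 0$, the ratio $\operatorname{dist}^2/\pi^2$ in the three encodings is therefore

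$$
\frac{4}{t^2}\Big(1+\frac1t\Big),\qquad \frac1\pi+\frac1{\pi+1},\qquad\text{and}\qquad \frac{1}{(t-1)^2}\Big(\frac1t-\frac1k\Big),
$$

respectively. Here, $t\ge2$ and $\pi\ge1$, and the second expression uses $|J|=\pi+1$. The maxima are attained at $t=2$, $\pi=1$, and $t=2$. $\square$

Now fix a lattice encoding. Let $\Phi_G(w)$ be the maximum of $F_{G,w}$, and let $\Phi_G(\infty)$ be its maximum over feasible solutions. The *gap*

$$
\Gamma_G(w):=\Phi_G(w)-\Phi_G(\infty)\ge0
$$

is the amount by which the formulation overestimates the max $k$-cut value. If $s$ is optimal at penalty $w$, then evaluating $s$ at another penalty $w'$ gives

$$
\Gamma_G(w')\ \ge\ \Gamma_G(w)+(w-w')\,\Pi(s). \tag{4}
$$

The *local field* of $s$ at $v$ is $h_v(s):=\sum_{u\in N_G(v)}\phi(s_u)$, where $N_G(v)$ is the neighborhood of $v$. With $s_{-v}$ denoting the restriction of $s$ to $V\setminus\{v\}$, we have

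$$
F_{G,w}(s)=F_{G-v,w}(s_{-v})-\langle\phi(s_v),h_v(s)\rangle-w\pi(s_v). \tag{5}
$$

For every optimal $s$, this implies

$$
\Phi_G(w)-\Phi_{G-v}(w)\le-\langle\phi(s_v),h_v(s)\rangle,\qquad\text{and}\qquad \Phi_G(\infty)\ge\Phi_{G-v}(\infty). \tag{6}
$$

The second inequality holds because $\sum_jf_j=0$, so every field $h$ has $\langle f_j,h\rangle\le0$ for some $j$. By induction, $\Phi_G(w)\ge\Phi_G(\infty)\ge0$.

### 3.2 Spectral estimates and the QUBO formulation

Let $A$ be the adjacency matrix of $G$, and let $M:=A-p\mathbf 1\mathbf 1^T$. There is a constant $C_0$ such that $G(n,p)$ satisfies $\|M\|\le C_0\sqrt n$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). We call a graph with this property *typical*. Since $\|M\|\le n$ always holds, we also have $\mathbb E\|M\|=O(\sqrt n)$.

For a solution $s$, define $S(s):=\sum_v\phi(s_v)$ and $V_j(s):=\{v\mid s_v=j\}$. Then

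$$
2\sum_{\{u,v\}\in E}\langle\phi(s_u),\phi(s_v)\rangle
=p\|S(s)\|^2+\sum_{u,v\in V}M_{uv}\langle\phi(s_u),\phi(s_v)\rangle
\ \ge\ p\|S(s)\|^2-O(n\|M\|). \tag{7}
$$

**Proposition 1.** *The threshold of the QUBO formulation (1) on $G(n,p)$ is $(1+o(1))np/k$ whp.*

*Proof.* Whp, every degree is $(1+o(1))np$. Formulation (1) has the correct optimal value when $w\ge\lfloor d(v)/k\rfloor$ for all $v$ (Fakhimi et al., 2021, Theorem 3). This gives the upper bound.

For the lower bound, take a maximum $k$-cut. By (3) and (7), it leaves at least $m/k-O(n^{3/2})$ edges uncut if $G$ is typical. Whp, some vertex is therefore incident to at least $(1-o(1))np/k$ uncut edges. Setting all variables of this vertex to zero gains one unit for each such edge and costs $w$. $\square$

In formulation (1), a vertex escapes all its conflicts by joining no partition, so the penalty must offset the number of these conflicts. In a lattice encoding, the field produced by feasible neighbors records only the differences between their numbers in the various partitions. The next lemma shows that the partitions themselves are nearly equal in size.

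**Lemma 2.** *Fix $c>0$. Let $w\ge cR$, and let $G$ be typical.*

*(a) If $F_{G,w}(s)\ge-n^{3/2}$, then $s$ has $o(n)$ violated vertices, and $|V_j(s)|=(1+o(1))n/k$ for every $j\in P$.*

*(b) If $s$ is optimal, then the conclusions of (a) hold, and $\|S(s)\|=O(\sqrt n)$.*

*Proof.* Write $S=S(s)$. Under the assumption of (a), inequality (7) gives $\frac p2\|S\|^2+w\Pi(s)=O(n^{3/2})$. Thus, $\Pi(s)=O(n/\sqrt{\ln n})$ and $\|S\|=O(n^{3/4})$. Part (a) follows because $S_j=|V_j(s)|-n/k+O(\Pi(s))$.

Now let $s$ be optimal. Part (a) applies because $\Phi_G(w)\ge0$. We have $h_u(s)=pS+\tilde h_u$, where $\tilde h_u:=\sum_vM_{uv}\phi(s_v)$ and

$$
\sum_{u\in V}\|\tilde h_u\|^2=O(n\|M\|^2)=O(n^2).
$$

Let $S_i$ and $S_j$ be the largest and smallest coordinates of $S$. By (a), some $u\in V_i(s)$ has $\|\tilde h_u\|=O(\sqrt n)$. Moving $u$ to partition $j$ cannot improve $s$, so $\langle f_i-f_j,h_u(s)\rangle\le0$. Hence, $p(S_i-S_j)\le2\|\tilde h_u\|=O(\sqrt n)$. The claim follows because the coordinates of $S$ sum to zero. $\square$

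## 4 Penalty Thresholds on Random Graphs

For a balanced solution chosen independently of the graph, the field in a unit direction of $H$ is approximately Gaussian with variance $\sigma^2n/k$. It reaches $\theta R$ with probability $n^{-\theta^2+o(1)}$. An optimal solution, however, depends on every edge. In Section 4.1, we show that this dependence does not worsen the exponent. In Section 4.2, we prove a matching lower bound on the probability that a newly added vertex is violated. Section 4.3 combines the two.

### 4.1 Local fields of an optimal solution

The idea is to hide the edges of a vertex $v$ among the edges of a bounded number of other vertices. Once the states of all these vertices are prescribed, each remaining vertex is affected only by the sum of their contributions. That sum reveals little about whether the vertex is adjacent to $v$. The following lemma makes this precise.

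**Lemma 3.** *Fix $\epsilon>0$ and $\beta=\sum_j\beta_jf_j$ with $\beta_j\in\mathbb Z$. There exist $\ell\ge1$, partitions $j_1,\dots,j_\ell\in P$, and a function $\psi:\{0,1\}^{\ell+1}\to[-2,2]$ with the following properties.*

*(a) Let $\xi_0,\dots,\xi_\ell$ be independent Bernoulli$(p)$ variables, and let $b(\xi):=\xi_0\beta+\sum_{i=1}^\ell\xi_if_{j_i}$. Then*

$$
\mathbb E[\psi\mid b]=0,\qquad\text{and}\qquad \mathbb E[\psi^2\mid b]\le(1+\epsilon)\sigma^2 .
$$

*(b) There are functions $\psi_i$ with $|\psi_i|\le4$ such that, for every $\xi\in\{0,1\}^{\ell+1}$,*

$$
\psi(\xi)=(\xi_0-p)+\sum_{i=1}^{\ell}(\xi_i-p)\,\psi_i(\xi_0,\dots,\xi_{i-1}).
$$

*Proof.* Let $\ell=kL$, and let each partition occur $L$ times among $j_1,\dots,j_\ell$. Then $b=\sum_j(B_j+\xi_0\beta_j)f_j$, where the $B_j$ are independent Binomial$(L,p)$ variables. By unimodality, the total variation distance between $B_j$ and $B_j+1$ equals $\max_i\mathbb P(B_j=i)=O(L^{-1/2})$. Because the $\beta_j$ are integers, the laws of $b$ given $\xi_0=0$ and given $\xi_0=1$ are at total variation distance $D=O(L^{-1/2})$.

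Let $r:=\mathbb P(\xi_0=1\mid b)$. Bayes' rule gives $\mathbb E|r-p|=2\sigma^2D$. Let $I$ be the indicator of the event $|r-p|\le L^{-1/4}$, and define

$$
\rho:=\frac{\mathbb E[r(1-r)I]}{\sigma^2},\qquad \psi:=\frac{(\xi_0-r)I}{\rho}.
$$

By Markov's inequality, $\mathbb P(I=0)=O(L^{-1/4})$, so $\rho\to1$ as $L\to\infty$. Further,

$$
\mathbb E[\psi\mid b]=0,\qquad \mathbb E[\psi^2\mid b]=\frac{r(1-r)I}{\rho^2}\le\frac{\sigma^2+L^{-1/4}}{\rho^2}.
$$

A sufficiently large $L$ therefore gives (a) and $|\psi|\le2$.

We have $\mathbb E\psi=0$ and $\mathbb E[\psi\xi_0]=\mathbb E[r(1-r)I]/\rho=\sigma^2$. Since $\xi_0$ is binary, these equalities imply $\mathbb E[\psi\mid\xi_0]=\xi_0-p$. For $i\ge1$, define

$$
\psi_i:=\mathbb E[\psi\mid\xi_0,\dots,\xi_{i-1},\xi_i=1]-\mathbb E[\psi\mid\xi_0,\dots,\xi_{i-1},\xi_i=0].
$$

Then $\mathbb E[\psi\mid\xi_0,\dots,\xi_i]-\mathbb E[\psi\mid\xi_0,\dots,\xi_{i-1}]=(\xi_i-p)\psi_i$. Summing over $i$ gives (b). $\square$

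We fix orders on $V$ and $\Omega$, and we call the lexicographically first optimal solution *canonical*.

**Proposition 2.** *Fix $c>0$, $\theta>0$, and a unit vector $a\in H$. Let $w\ge cR$ be deterministic, and let $s^*$ be the canonical solution for $G\sim G(n,p)$ at penalty $w$. Then every vertex $v$ satisfies*

$$
\mathbb P\big(\langle a,h_v(s^*)\rangle\ge\theta R\big)\le n^{-\theta^2+o(1)}.
$$

*Proof.* Fix $\epsilon\in(0,1)$ and $\alpha\in\Omega$. Let $\mathcal B$ be the event that $G$ is typical, $s^*_v=\alpha$, and $\langle a,h_v(s^*)\rangle\ge\theta R$. Apply Lemma 3 with $\beta=\phi(\alpha)$. We define a family of unlikely events and then show that $\mathcal B$ forces a constant fraction of them to occur.

Let $T=(v_1,\dots,v_\ell)$ be a tuple of distinct vertices other than $v$. Set $U:=\{v,v_1,\dots,v_\ell\}$ and

$$
\xi^u:=(A_{uv},A_{uv_1},\dots,A_{uv_\ell}),\qquad u\in V.
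$$

Let $s^T$ be the lexicographically first maximizer of $F_{G,w}$ subject to $s_v=\alpha$ and $s_{v_i}=j_i$ for all $i$. Define

$$
Z_T:=\sum_{u\notin U}\psi(\xi^u)\,\langle a,\phi(s^T_u)\rangle .
$$

Let $\mathcal E_T$ be the event that

$$
Z_T\ge(1-\epsilon)\theta R\qquad\text{and}\qquad\sum_{u\notin U}\langle a,\phi(s^T_u)\rangle^2\le(1+\epsilon)\frac nk . \tag{8}
$$

First, we bound $\mathbb P(\mathcal E_T)$. Up to an additive term that does not depend on the free states, the constrained objective equals

$$
F_{G-U,w}(s_{V\setminus U})-\sum_{u\notin U}\langle b(\xi^u),\phi(s_u)\rangle .
$$

Hence, $s^T$ is determined by $G-U$ and the vectors $b(\xi^u)$ with $u\notin U$. Condition on these data. The vectors $\xi^u$ with $u\notin U$ remain independent, and the second condition in (8) is decided. If it holds, then by Lemma 3(a), $Z_T$ is a sum of independent, bounded, centered terms of total variance at most $(1+\epsilon)^2\sigma^2n/k$. Bernstein's inequality gives

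$$
\mathbb P(\mathcal E_T)\le\exp\Big(-\frac{(1-\epsilon)^2\theta^2R^2}{2(1+\epsilon)^2\sigma^2n/k+O(R)}\Big)
=n^{-\theta^2\left(\frac{1-\epsilon}{1+\epsilon}\right)^2+o(1)}. \tag{9}
$$

Next, fix a graph in $\mathcal B$, and let $g_u:=\langle a,\phi(s^*_u)\rangle$. By Lemma 2 and (3), we have $\sum_ug_u^2=(1+o(1))n/k$. Choose $v_i$ uniformly from $V_{j_i}(s^*)$, independently for $i=1,\dots,\ell$. By Lemma 3(b),

$$
\sum_{u\in V}\psi(\xi^u)g_u=(Mg)_v+\sum_{i=1}^\ell\big(Mg^{(i)}\big)_{v_i},
\qquad g^{(i)}_u:=\psi_i(A_{uv},A_{uv_1},\dots,A_{uv_{i-1}})\,g_u . \tag{10}
$$

For the first term, Lemma 2(b) gives

$$
(Mg)_v=\langle a,h_v(s^*)\rangle-p\langle a,S(s^*)\rangle\ge\theta R-O(\sqrt n).
$$

The vector $g^{(i)}$ does not depend on $v_i$. Given $v_1,\dots,v_{i-1}$, the mean square of $(Mg^{(i)})_{v_i}$ is therefore at most

$$
\frac{\|M\|^2\,\|g^{(i)}\|^2}{|V_{j_i}(s^*)|}=O(n)=o(R^2).
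$$

By Markov's inequality, the left-hand side of (10) is at least $(1-\epsilon/2)\theta R$ for a fraction $1-o(1)$ of the choices.

For a fraction $1-O(1/n)$ of the choices, the vertices $v,v_1,\dots,v_\ell$ are distinct. In that case $s^*$ satisfies the constraints that define $s^T$, so $s^T=s^*$. Moreover, $Z_T$ then differs from the left-hand side of (10) by $O(1)$. Thus, for large $n$, every graph in $\mathcal B$ belongs to $\mathcal E_T$ for at least $\frac12(n/k)^\ell$ tuples $T$.

There are at most $n^\ell$ tuples, so $\mathbb P(\mathcal B)\le2k^\ell\max_T\mathbb P(\mathcal E_T)$. We apply (9), sum over $\alpha$, and add the probability that $G$ is not typical. Since $\ell$ does not depend on $n$ and $\epsilon$ is arbitrary, the claim follows. $\square$

### 4.2 Adding a violated vertex

In this section, $G_0\sim G(n,p)$ has vertex set $\{1,\dots,n\}$. We will add a vertex whose edges are biased according to an optimal solution for $G_0$. The optimal solution may change completely as a result, so we need to bound what reoptimization can gain. For $\zeta\in\mathbb R^n$, define

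$$
\Psi(\zeta):=\max_{s\in\Omega^n,\ j\in P}\Big\{F_{G_0,w}(s)-\sum_{u=1}^n\zeta_u\langle f_j,\phi(s_u)\rangle\Big\}-\Phi_{G_0}(w).
$$

The function $\Psi$ is convex. It is nonnegative because $\sum_jf_j=0$.

**Lemma 4.** *For every deterministic $w\ge0$, there is a function $W(G_0)\ge0$ with $\mathbb EW=O(\sqrt n)$, uniformly in $w$, and with the following property. For every $G_0$ and every $\eta\in[-\sigma^2,\sigma^2]^n$, a vector $\xi$ of independent Bernoulli$(p+\eta_u)$ variables satisfies*

$$
\mathbb E_\xi\,\Psi(\xi-\eta)\le W(G_0).
$$

*Proof.* Let $N$ be a vector of independent Binomial$(2,p)$ variables, and define $W(G_0):=\mathbb E_N\Psi(N-p\mathbf 1)$.

First, we couple $\xi_u$ with $N_u$. Let $q:=p+\eta_u$. Given $N_u=0,1,2$, set $\xi_u=1$ with probability $0$, $\frac12+\frac{\eta_u}{2\sigma^2}$, and $1$, respectively. Then $\mathbb E\xi_u=q$ and

$$
\operatorname{Cov}(N_u,\xi_u)=\sigma^2+(1-2p)\eta_u=q(1-q)+\eta_u^2 .
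$$

A suitable mixture of this coupling and the independent coupling has covariance $q(1-q)=\operatorname{Var}(\xi_u)$. Since $\xi_u$ is binary, the mixture satisfies $\mathbb E[N_u-p\mid\xi_u]=\xi_u-\eta_u$. We couple the coordinates independently. Jensen's inequality then gives $\mathbb E_\xi\Psi(\xi-\eta)\le W(G_0)$.

It remains to bound $\mathbb EW$. Let $\mu_i$ be the expectation of $\Phi_G(w)$ for $G\sim G(i,p)$. Summing the first inequality in (6) over the vertices and applying (7) gives

$$
\sum_v\big(\Phi_G(w)-\Phi_{G-v}(w)\big)\le O(i\|M\|).
$$

Taking expectations, we obtain $\mu_i-\mu_{i-1}\le O(\sqrt i)$.

Now extend $G_0$ to $G(n+k+1,p)$, and let $N_u$ count the neighbors of $u$ among the first two new vertices. Choose a pair $(s,j)$ that attains $\Psi(N-p\mathbf 1)$, as a function of $G_0$ and $N$. Assign the first two new vertices to partition $j$. Assign the other $k-1$ new vertices, in order, to the partitions in $P\setminus\{j\}$. Their edges are independent of $(G_0,N)$, and their vectors sum to $-f_j$. Given $(G_0,N)$, the resulting solution has expected $F$-value

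$$
F_{G_0,w}(s)-\sum_{u=1}^n(N_u-p)\langle f_j,\phi(s_u)\rangle+O(1)=\Phi_{G_0}(w)+\Psi(N-p\mathbf 1)+O(1).
$$

Here, the $O(1)$ term accounts for edges between new vertices. Hence, $\mathbb EW\le\mu_{n+k+1}-\mu_n+O(1)\le O(\sqrt n)$. $\square$

**Proposition 3.** *Fix $0<\theta_1<\theta_2$, and let $w=\theta_1\kappa R$. Obtain $G$ from $G_0$ by adding a vertex $v$ that is joined to each old vertex independently with probability $p$. Let $\mathcal D$ be the event that $v$ is violated in every optimal solution for $G$ at penalty $w$. Then $G_0$ whp satisfies*

$$
\mathbb P(\mathcal D\mid G_0)\ge n^{-\theta_2^2-o(1)} .
$$

*Proof.* By Lemma 4 and Markov's inequality, whp $G_0$ is typical and $W(G_0)\le\sqrt n(\ln n)^{1/4}$. Fix such a graph and an optimal solution $s^0$ for it.

Let $\alpha$ attain the maximum in the definition of $\kappa$, and let $z$ be the projection of $\phi(\alpha)$ onto $\Delta$. Define the unit vector $a:=(z-\phi(\alpha))/(\kappa\pi(\alpha))$, and let $a_{\min}<0$ be its smallest coordinate. The point $z$ minimizes $\langle a,\cdot\rangle$ over $\Delta$, so $\langle a,z\rangle=a_{\min}$. Thus,

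$$
\langle a,\phi(\alpha)\rangle=a_{\min}-\kappa\pi(\alpha). \tag{11}
$$

Set $\eta_u:=k\theta_2Ra_j/n$ for $u\in V_j(s^0)$, and set $\eta_u:=0$ if $u$ is violated in $s^0$. Then $|\eta_u|=O(R/n)=o(1)$. Lemma 2 and (3) give

$$
\sum_u\eta_u=o(R),\qquad\sum_u\eta_u\phi(s^0_u)=\theta_2Ra+o(R),\qquad\sum_u\eta_u^2=(2\sigma^2\theta_2^2+o(1))\ln n . \tag{12}
$$

Let $\xi\in\{0,1\}^n$ indicate the neighbors of $v$. Let $\mathbb Q$ be the law under which the $\xi_u$ are independent Bernoulli$(p+\eta_u)$ variables. We claim that $\mathbb Q(\mathcal D)=1-o(1)$.

First, we extend $s^0$ by giving $v$ the state $\alpha$. By (12) and Lemma 2(b), the field $\sum_u\xi_u\phi(s^0_u)$ has mean $\theta_2Ra+o(R)$ under $\mathbb Q$. Each of its coordinates has variance $O(n)=o(R^2)$. By Chebyshev's inequality, (5), and (11), the following holds with $\mathbb Q$-probability $1-o(1)$:

$$
\Phi_G(w)\ge\Phi_{G_0}(w)-\theta_2Ra_{\min}+(\theta_2-\theta_1)\kappa\pi(\alpha)R-o(R). \tag{13}
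$$

Next, suppose that some optimal solution for $G$ assigns $v$ to a partition $j\in P$. Let $s$ be its restriction to $G_0$. By (5), we have $F_{G_0,w}(s)\ge\Phi_G(w)-O(n)\ge-n^{3/2}$, so Lemma 2(a) applies to $s$. Therefore,

$$
\sum_u\eta_u\langle f_j,\phi(s_u)\rangle=\sum_{u\in V_j(s)}\eta_u-\frac1k\sum_u\eta_u+o(R)\ \ge\ \theta_2Ra_{\min}-o(R).
$$

The equality holds because $s$ has $o(n)$ violated vertices. The inequality uses (12), the size of $V_j(s)$, and the bound $\eta_u\ge k\theta_2Ra_{\min}/n$. Writing $\xi=(\xi-\eta)+\eta$ in (5), we obtain

$$
\Phi_G(w)\le\Phi_{G_0}(w)+\Psi(\xi-\eta)-\theta_2Ra_{\min}+o(R). \tag{14}
$$

By Lemma 4 and Markov's inequality, $\Psi(\xi-\eta)\le\sqrt n(\ln n)^{1/3}=o(R)$ with $\mathbb Q$-probability $1-o(1)$. In that case, (13) and (14) contradict each other for large $n$. This proves the claim.

Finally, let $\Lambda$ be the logarithm of the likelihood ratio of $\mathbb Q$ to the original law of $\xi$. Under $\mathbb Q$, it is a sum of independent terms with means $\eta_u^2/(2\sigma^2)+O(|\eta_u|^3)$ and variances $O(\eta_u^2)$. By (12) and Chebyshev's inequality, $\Lambda\le(\theta_2^2+o(1))\ln n$ with $\mathbb Q$-probability $1-o(1)$. Hence,

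$$
\mathbb P(\mathcal D\mid G_0)=\mathbb E_{\mathbb Q}\big[e^{-\Lambda}\mathbf 1_{\mathcal D}\big]\ge n^{-\theta_2^2-o(1)}.\qquad\square
$$

### 4.3 The threshold

Proposition 3 bounds the expected number of violated vertices from below. It does not exclude the possibility that violations occur together on a small fraction of the graphs. The proof of the main theorem rules this out by a counting argument.

**Theorem 1.** *Fix $k\ge3$, $p\in(0,1)$, a lattice encoding with constant $\kappa$, and $\theta>0$. Let $G\sim G(n,p)$, and let*

$$
w=\theta\kappa R=\theta\kappa\sqrt{2p(1-p)\,n\ln n/k}.
$$

*(i) If $\theta>1$, then whp every optimal solution is feasible, and hence is a maximum $k$-cut.*

*(ii) If $\theta<1$, then for every fixed $\delta>0$, whp*

$$
n^{3/2-\theta^2-\delta}\le\Gamma_G(w)\le n^{3/2-\theta^2+\delta},
$$

*and every optimal solution has between $n^{1-\theta^2-\delta}$ and $n^{1-\theta^2+\delta}$ violated vertices.*

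*In particular, the threshold divided by $\kappa R$ tends to one in probability.*

*Proof.* We begin with the upper bounds. Let $s^*$ be the canonical solution, and suppose that $s^*_v=\alpha\notin P$. Moving $v$ to a partition cannot improve $s^*$. By (5), every $j\in P$ satisfies

$$
\langle f_j-\phi(\alpha),h_v(s^*)\rangle\ge w\pi(\alpha).
$$

By taking a convex combination, we may replace $f_j$ with the projection $z$ of $\phi(\alpha)$ onto $\Delta$. In particular, $z\ne\phi(\alpha)$. The unit vector $a$ in the direction of $z-\phi(\alpha)$ depends only on $\alpha$, and it satisfies $\langle a,h_v(s^*)\rangle\ge w/\kappa=\theta R$. Summing the bound of Proposition 2 over $v$ and $\alpha$ gives

$$
\mathbb E\,\Pi(s^*)\le n^{1-\theta^2+o(1)}. \tag{15}
$$

Let $\theta>1$, and fix $\theta'\in(1,\theta)$. By (15), the canonical solution at penalty $\theta'\kappa R$ is feasible whp, so $\Gamma_G(\theta'\kappa R)=0$. Inequality (4) then gives $\Pi(s)=0$ for every optimal solution $s$ at penalty $w$. This proves (i).

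From now on, let $\theta<1$. By (i), we have $\Gamma_G(2\kappa R)=0$ whp. Fix $\theta_0\in(0,\theta)$. Two applications of (4) show that whp every optimal solution $s$ at penalty $w$ satisfies

$$
\frac{\Gamma_G(w)}{2\kappa R}\ \le\ \Pi(s)\ \le\ \frac{\Gamma_G(\theta_0\kappa R)}{(\theta-\theta_0)\kappa R}. \tag{16}
$$

The upper bound on $\Gamma_G(w)$ follows from (15), Markov's inequality, and the first inequality in (16).

For the lower bound on the gap, we may assume that $\delta<1-\theta^2$. Let $K:=n^{1-\theta^2-\delta}$. Choose $\theta<\theta_1<\theta_2$ with $\theta_2^2<\theta^2+\delta$, and let $w_1:=\theta_1\kappa R$. Let $G_1\sim G(n+1,p)$, let $v$ be its last vertex, and let $G_0:=G_1-v$. We must show that the event

$$
\mathcal F:=\{\Gamma_{G_0}(w)\le K\sqrt n\}
$$

has probability $o(1)$.

For each vertex $u$ of $G_1$, let $\mathcal C_u$ be the event that $\Gamma_{G_1}(w)\le2K\sqrt n$ and that $u$ is violated in every optimal solution for $G_1$ at penalty $w_1$. By (4), any such optimal solution has at most $\Gamma_{G_1}(w)/(w_1-w)$ violated vertices. For large $n$, at most $2K\sqrt n/(w_1-w)\le K$ of the events $\mathcal C_u$ can therefore occur together. These events have equal probabilities by symmetry, so

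$$
\mathbb P(\mathcal C_v)\le K/n=n^{-\theta^2-\delta}. \tag{17}
$$

Now apply Proposition 2 to $G_1$ at penalty $w$, with $2$ in place of its parameter $\theta$. As directions, take the vectors of an orthonormal basis of $H$ and their negatives. With probability $1-O(n^{-3})$, the field of the canonical solution at $v$ has norm $O(R)$. In that case, (6) gives

$$
\Gamma_{G_1}(w)\le\Gamma_{G_0}(w)+O(R)\le\Gamma_{G_0}(w)+K\sqrt n .
$$

The event $\mathcal F$ depends only on $G_0$. Proposition 3 at penalty $w_1$ therefore yields

$$
\mathbb P(\mathcal C_v)\ge\big(\mathbb P(\mathcal F)-o(1)\big)\,n^{-\theta_2^2-o(1)}-O(n^{-3}). \tag{18}
$$

Since $\theta_2^2<\theta^2+\delta<1$, inequalities (17) and (18) imply $\mathbb P(\mathcal F)=o(1)$.

This proves the bounds on the gap for every $\theta\in(0,1)$ and every $\delta>0$. The number of violated vertices of $s$ lies between $\Pi(s)/\max_\alpha\pi(\alpha)$ and $\Pi(s)$. Its bounds follow from (16) by taking $\theta_0$ close to $\theta$ and applying the gap bounds with a smaller $\delta$. $\square$

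**Corollary 1.** *Fix $k\ge3$ and $p\in(0,1)$. On $G(n,p)$, the thresholds of the R-QUBO and domain-wall formulations are whp*

$$
(1+o(1))\sqrt{\frac{3p(1-p)\,n\ln n}{k}},
$$

*and the threshold of the centered QUBO formulation is whp*

$$
(1+o(1))\frac{\sqrt{(k-2)p(1-p)\,n\ln n}}{k}.
$$

*Proof.* Combine Theorem 1 with Lemma 1. $\square$

For $p=0.9$ and $k=5$, the degree bound prescribes an R-QUBO coefficient of about $0.9n$. The leading term of the true threshold is about $0.23\sqrt{n\ln n}$, while that of the QUBO threshold is $0.18n$.

**Remark 1.** In the R-QUBO encoding, $\|\phi(x)\|^2=1-1/k+2\pi(x)$. Hence,

$$
F_{G,w}(s)=-\frac12\sum_{u,v\in V}(A+wI)_{uv}\langle\phi(s_u),\phi(s_v)\rangle+\frac{wn}{2}\Big(1-\frac1k\Big).
$$

The R-QUBO penalty is thus a diagonal shift of the adjacency matrix. Fakhimi et al. (2021, Section 4.2) use such a shift for a different purpose, namely convexification in the sense of Hammer and Rubin (1970). On a typical graph, $A+wI$ is positive semidefinite once $w\ge C_0\sqrt n$. Corollary 1 shows that exactness requires a shift larger than this by a factor of order $\sqrt{\ln n}$.

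The following example shows that the bound $\|M\|=O(\sqrt n)$ alone does not imply a sublinear R-QUBO threshold.

**Example 1.** Take a typical graph and a maximum $k$-cut, labeled so that partition $k$ is the largest. Add a vertex $v$ adjacent exactly to the vertices of partition $k$. Then $d(v)\ge n/k$, and the max $k$-cut value increases by $d(v)$. The new graph still has $\|M\|=O(\sqrt n)$, because we added one row and one column with bounded entries. In formulation (2), set $x_{v1}=x_{v2}=1$, and set any other variables of $v$ to zero. Each new edge now contributes $2$, at a total penalty of $w$. Thus, the threshold of the new graph is at least $d(v)\ge n/k$.

## 5 Conclusion

We determined the asymptotic penalty thresholds of four quadratic formulations of the max $k$-cut problem on $G(n,p)$, for fixed $k\ge3$, fixed $p\in(0,1)$, and a common coefficient at all vertices. The QUBO formulation needs essentially its worst-case coefficient. The R-QUBO formulation, whose worst-case coefficient is about $k$ times larger, needs only a coefficient of order $\sqrt{n\ln n}$. For every lattice encoding, the constant in the threshold is governed by the largest ratio of an infeasible state's distance from the simplex to its penalty.

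These results concern optimal solutions, and they do not bound the running time of any solver. They also leave sparse graphs open: the number of auxiliary vertices in Lemma 3 grows as $p$ tends to zero, and Proposition 2 loses a factor exponential in that number. It would be interesting to know whether the same formula holds when $p\to0$ and $np/\ln n\to\infty$.

## References

Aizenman, M., R. Sims, and S. L. Starr (2003). "Extended variational principle for the Sherrington-Kirkpatrick spin-glass model". *Physical Review B* 68, 214403.

Alessandroni, E., S. Ramos-Calderer, I. Roth, E. Traversi, and L. Aolita (2023). "Alleviating the quantum Big-M problem". arXiv:2307.10379.

Boettcher, S., H. G. Katzgraber, and D. Sherrington (2008). "Local field distributions in spin glasses". *Journal of Physics A* 41, 324007. arXiv:0711.3934.

Chancellor, N. (2019). "Domain wall encoding of discrete variables for quantum annealing and QAOA". *Quantum Science and Technology* 4, 045004. arXiv:1903.05068.

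Dembo, A., A. Montanari, and S. Sen (2017). "Extremal cuts of sparse random graphs". *Annals of Probability* 45.2, pp. 1190–1217.

Fakhimi, R., H. Validi, I. V. Hicks, T. Terlaky, and L. F. Zuluaga (2021). *Quantum-inspired formulations for the max k-cut problem*. ISE Technical Report 21T-007, Lehigh University.

Frieze, A. and M. Jerrum (1997). "Improved approximation algorithms for MAX k-CUT and MAX BISECTION". *Algorithmica* 18.1, pp. 67–81.

Hammer, P. L. and A. A. Rubin (1970). "Some remarks on quadratic programming with 0-1 variables". *RAIRO Operations Research* 4.V3, pp. 67–79.

Harkness, A., H. Validi, R. Fakhimi, I. V. Hicks, S. Stein, T. Terlaky, and L. F. Zuluaga (2025). "Characterizing QUBO reformulations of the max-k-cut problem for quantum computing". arXiv:2511.01108.

Mézard, M., G. Parisi, and M. A. Virasoro (1987). *Spin Glass Theory and Beyond*. World Scientific.

Quintero, R., D. Bernal, T. Terlaky, and L. F. Zuluaga (2021). "Characterization of QUBO reformulations for the maximum k-colorable subgraph problem". arXiv:2101.09462.

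Ramesh, A., B. Sundar, M. Dupont, and D. E. Bernal Neira (2026). "Quantum preconditioning for constrained optimization problems". arXiv:2608.28842.

Sen, S. (2018). "Optimization on sparse random hypergraphs and spin glasses". *Random Structures & Algorithms* 53.3, pp. 504–536.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zaborniak, T. and U. Stege (2023). "Discrete quadratic model QUBO solution landscapes". arXiv:2305.00568.
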